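# The minimax rate for learning stable LPV systems of bounded order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time linear parameter-varying (LPV) systems in a weighted $H_2$ ball are known to generalize at the rate $N^{-1/2}$, whatever their order and the time horizon. We ask what is gained by bounding the order by $n$, with no bound on the poles, the matrix entries or the bandwidth of the signals. We prove a horizon-independent PAC bound with a fast rate. We also determine the minimax mean squared prediction error for all $n\ge2$ and all $N$. Up to constants it equals
$$\min\Big\{\frac1{\sqrt N},\ \frac{n\log N+n^2\log\log(16+N/n^4)}{N}\Big\},$$
and least squares attains it.

## I. Introduction

LPV systems are linear systems whose matrices depend on a measured scheduling signal. Rácz, Gonzalez, Petreczky, Benczúr and Daróczy [1] introduced a weighted $H_2$ norm for them. For a ball in this norm, they proved that the generalization gap after $N$ experiments is $O(N^{-1/2})$, uniformly in the length $T$ of the experiments.

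Their bound does not involve the order of the models, although in identification the order is usually fixed in advance. How much does fixing it help? The usual parameter counts do not answer this. The systems of order $n$ in the ball form a non-compact set, since their poles can be arbitrarily fast. Their pseudo-dimension is infinite already for $n=2$.

**Contribution.** We show that the norm bound and the order bound together give a nearly parametric class. For bounded Lipschitz losses, models that fit the data have true loss $O(n^2\log(nN)/N)$. For the squared loss we find the exact order of the minimax error. The order is of no help while $N\le n^4$. Beyond that point, each of the $n$ poles costs a logarithm, while each of the remaining parameters, of which there are about $n^2$, costs only a double logarithm.

**Related work.** The closest results are those of Kuusela, Ocone and Sontag [2] on continuous-time linear systems of order $n$. They obtain polynomial dimension bounds in two cases: when the inputs lie in a fixed finite-dimensional space of exponential polynomials, and when the parameters are bounded. In the second case the bound grows with $T$. The observation that a pole can store logarithmically many bits goes back to [2], [3].

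The length-independent bounds for deep and selective state-space models in [4], [5] have rate $N^{-1/2}$ up to logarithms. So does the bound of [6] for Lipschitz parametrizations learned from one trajectory. The finite-sample theory of bilinear identification [7] concerns a different problem, namely parameter recovery from suitably exciting data.

**Significance and novelty.** To our knowledge, this is the first fast rate for such systems that restricts neither the parameters nor the bandwidth, and the first matching minimax bound.

The main idea is to replace each experiment by a short linear combination of *models*, using the Hilbert space form of the Frieze–Kannan weak regularity lemma [8]. The $H_2$ inner product of two models is rational in their parameters. Sign counting in the manner of Warren [9] and Goldberg and Jerrum [10] therefore applies, even though the signals are arbitrary. For the lower bound, the scheduling signal makes the system multiply out a word in unitary matrices. We separate the resulting systems with quantum expanders [13], an idea related to Pisier's [14].

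**Structure of the paper.** Sections II–IV describe the systems, the learning problem and the tools. Section V states the results. Sections VI and VII prove the upper and lower bounds, and the appendices prove three auxiliary lemmas.

## II. LPV systems

We consider single-input single-output systems
$$\Sigma:\qquad \dot x=A(p(t))x+B(p(t))u(t),\quad x(0)=0,\qquad y_\Sigma=C(p(t))x .$$
Here $x(t)\in\mathbb R^n$ and $p(t)\in[-1,1]^{n_p}$, with $n\ge2$ and $n_p\ge1$. We put $p_0=1$ and $A(p)=\sum_{i=0}^{n_p}p_iA_i$, and likewise for $B$ and $C$. Systems of smaller order are included by adding decoupled stable states.

An *experiment* is a pair $(u,p)$ of piecewise continuous signals on $[0,T]$. We write $f_\Sigma(u,p)=y_\Sigma(T)$.

## III. Learning problem and generalization

The dataset $S$ consists of $N$ independent draws $(u_j,p_j,y_j)$ from a distribution $\mathcal D$, where $y_j\in\mathbb R$ is the output measured at time $T$. For a loss $\ell$, the true and empirical risks are
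$$\mathcal L(\Sigma)=\mathbb E\,\ell(f_\Sigma(u,p),y),\qquad \mathcal L_N^S(\Sigma)=\frac1N\sum_{j=1}^N\ell(f_\Sigma(u_j,p_j),y_j).$$

Let $\mathcal E_n$ be the model class defined in the next section. We call $\mathcal D$ *well specified* if $|y|\le1$ and $\mathbb E[y\mid u,p]=f_{\Sigma_\star}(u,p)$ for some $\Sigma_\star\in\mathcal E_n$. With $\|f\|_{\mathcal D}^2=\mathbb Ef(u,p)^2$, the minimax error is
$$\mathcal M(n,N)=\inf_{\hat f}\ \sup_{\mathcal D}\ \mathbb E\|\hat f-f_{\Sigma_\star}\|_{\mathcal D}^2 .$$
The supremum is over well-specified distributions on experiments satisfying Assumption IV.1. The infimum is over all estimators, which need not return an LPV system.

A *least squares estimator* is any $\hat\Sigma\in\mathcal E_n$ whose empirical mean squared error is within $1/N$ of the infimum over $\mathcal E_n$.

## IV. Technical preliminaries and assumptions

Fix $\lambda\ge n_p$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $n_p$ and $\lambda$, and the same holds for the positive constants $c_0,c_1,\dots$

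Let $\mathcal H$ be the orthogonal sum of copies of $L^2([0,\infty)^{k+1})$, one for each $k\ge0$, each $q,q'\in\{0,\dots,n_p\}$ and each $I\in\{1,\dots,n_p\}^k$. Put $F=A_0+\frac\lambda2\mathrm{Id}$. The weighted Volterra kernels of $\Sigma$ are
$$w_{q,q',I}(t_0,\dots,t_k)=C_qe^{Ft_k}A_{i_k}e^{Ft_{k-1}}\cdots A_{i_1}e^{Ft_0}B_{q'} .$$
We denote their collection by $w_\Sigma$. The norm of [1], written in time increments, is $\|\Sigma\|_{\lambda,H_2}=\|w_\Sigma\|_{\mathcal H}$.

To an experiment we associate the vector $\varphi$ with components
$$\varphi_{q,q',I}=p_q(T)\,p_{q'}(T-\tau)\,u(T-\tau)\,e^{-\lambda\tau/2}\prod_{j=1}^kp_{i_j}(T-t_j-\dots-t_k)$$
for $\tau=t_0+\dots+t_k\le T$, and zero for $\tau>T$. For $K\in\{0,1,\dots,\infty\}$, a superscript $K$ on a vector of $\mathcal H$ means that only the components with $k\le K$ are kept.

**Assumption IV.1.**

**Stability and bounded norm.** The class $\mathcal E_n$ consists of *all* systems of order $n$ with $\|\Sigma\|_{\lambda,H_2}\le1$ for which some $Q\succ0$ satisfies
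$$A_0^TQ+QA_0+\sum_{i=1}^{n_p}A_i^TQA_i+\sum_{i=0}^{n_p}C_i^TC_i\prec-\lambda Q. \tag{1}$$

**Bounded inputs.** Every experiment has $\|u\|_{L^2}\le1/(n_p+1)$.

**Discussion on the assumptions.** These are the conditions of [1], normalized by rescaling inputs and outputs. The matrix $Q$ may depend on $\Sigma$ and may be arbitrarily ill conditioned.

**Lemma IV.2** ([1, Sections IV and VI]). Inequality (1) implies $\|\Sigma\|_{\lambda,H_2}^2\le\sum_iB_i^TQB_i$. Under Assumption IV.1, $f_\Sigma(u,p)=\langle w_\Sigma,\varphi\rangle$ and $\|\varphi\|\le1$.

In particular $|f_\Sigma|\le1$. The components of $\varphi$ of degree $k$ have total squared norm at most
$$(n_p+1)^2\int_0^Tu(T-\tau)^2e^{-\lambda\tau}\frac{(n_p\tau)^k}{k!}\,d\tau .$$
Summing over $k>K$ gives
$$\|\varphi-\varphi^K\|^2\le\min\{(n_p/\lambda)^K,\ 2^{-K}e^{n_pT}\}. \tag{2}$$

The next lemma is the Kronecker product formula known from bilinear model reduction [12].

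**Lemma IV.3.** For $\Sigma,\Sigma'\in\mathcal E_n$ put
$$\mathbf F=-F\otimes\mathrm{Id}-\mathrm{Id}\otimes F',\quad \mathbf A=\sum_{i\ge1}A_i\otimes A_i',\quad \mathbf B=\sum_{i\ge0}B_i\otimes B_i',\quad \mathbf C=\sum_{i\ge0}C_i\otimes C_i'.$$
Then $\mathbf F$ and $\mathbf F-\mathbf A$ are invertible, and
$$\langle w_\Sigma^K,w_{\Sigma'}^K\rangle=\sum_{k=0}^K\mathbf C(\mathbf F^{-1}\mathbf A)^k\mathbf F^{-1}\mathbf B,\qquad \langle w_\Sigma,w_{\Sigma'}\rangle=\mathbf C(\mathbf F-\mathbf A)^{-1}\mathbf B .$$

We also need a sign count that distinguishes two groups of variables. See [11] for general multi-degree bounds.

**Lemma IV.4.** Consider $m$ polynomials in $(\alpha,\beta)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, of degree at most $D_1\ge1$ in $\alpha$ and at most $D_2\ge1$ in $\beta$. Let $d=d_1+d_2$. They realize at most
$$D_1^{d_1}\big(4e(D_2+1)(1+m/d)\big)^d$$
sign vectors in $\{\pm1\}^m$.

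The proofs are in Appendices A and B.

## V. Main results

**Theorem V.1 (PAC bound).** Let $\ell$ take values in $[0,1]$ and be $K_\ell$-Lipschitz in its first argument, with $K_\ell\ge1$. For $\delta\in(0,1)$ put $\Lambda=n^2\log(nNK_\ell)+\log(1/\delta)$. Under Assumption IV.1, for every $T$ and every $\mathcal D$, with probability at least $1-\delta$,
$$\forall\Sigma\in\mathcal E_n:\qquad \mathcal L(\Sigma)-\mathcal L_N^S(\Sigma)\lesssim\sqrt{\frac{\mathcal L_N^S(\Sigma)\,\Lambda}{N}}+\frac\Lambda N .$$

**Theorem V.2 (Minimax rate).** Let $\lambda>n_p$. For all $n\ge2$, $N\ge1$ and $T\ge1$,
$$\mathcal M(n,N)\asymp\mathcal R(n,N):=\min\Big\{\frac1{\sqrt N},\ \frac{n\log N+n^2\log\log(16+N/n^4)}{N}\Big\}.$$
Every least squares estimator attains the upper bound.

For $\lambda=n_p$ the same statements hold, but the constant in the upper bound may also depend on $T$. In that case $\mathcal M(n,N)\lesssim n^2\log(2N)/N$ holds uniformly in $T$.

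**Discussion on the bound: dependence on $n$ and $N$.** For $N\le n^4$, no estimator improves on the rate $N^{-1/2}$ of [1]. For $n^5\le N\le e^n$, the rate is $n^2\log\log N/N$. For fixed $n$ and $N\to\infty$, it is $n\log N/N$. Thus both logarithms belong to the problem and cannot be removed by a better analysis.

**Dependence on the norm.** Suppose the norm bound is $c_{\mathcal E}$ and the input bound is $L_u$. Rescaling multiplies $K_\ell$ by $(n_p+1)c_{\mathcal E}L_u$. For a bounded loss, the $H_2$ norm therefore enters Theorem V.1 logarithmically, whereas it enters the bound of [1] linearly.

## VI. Proof of the upper bounds

Put $\Gamma_K(\varepsilon)=n\log(1/\varepsilon)+n^2\log(K+2)$ for finite $K$, and $\Gamma_\infty(\varepsilon)=n^2\log(n/\varepsilon)$.

**Step 1: Counting models that can be told apart.**

**Lemma VI.1.** Let $0<\varepsilon\le1/2$, let $\psi_1,\dots,\psi_m$ lie in the unit ball of $\mathcal H$, and let $\theta_1,\dots,\theta_m\in\mathbb R$. Suppose $J$ systems in $\mathcal E_n$ have the following property. For any two of them there is a $j$ such that $\langle w_\Sigma^K,\psi_j\rangle-\theta_j$ is at least $2\varepsilon$ for one and at most $-2\varepsilon$ for the other. Then
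$$\log J\lesssim n^2\log(2+m/n^2)+\Gamma_K(\varepsilon).$$

*Proof.* Let $\mathcal W=\{w_\Sigma^K:\Sigma\in\mathcal E_n\}$, a subset of the unit ball. Fix $j$. We select elements of $\mathcal W$ one at a time, and let $\tilde\psi_j$ be the projection of $\psi_j$ onto their span. If some $w\in\mathcal W$ has $|\langle w,\psi_j-\tilde\psi_j\rangle|>\varepsilon$, we select it. This lowers $\|\psi_j-\tilde\psi_j\|^2$ by more than $\varepsilon^2$. After at most $\varepsilon^{-2}$ selections, therefore,
$$|\langle w,\psi_j-\tilde\psi_j\rangle|\le\varepsilon\qquad\text{for all }w\in\mathcal W .$$

Put $g_j(\Sigma)=\langle w_\Sigma^K,\tilde\psi_j\rangle-\theta_j$. After moving each $\theta_j$ by less than $\varepsilon$, no $g_j$ vanishes at any of the $J$ systems. The $J$ sign vectors of $(g_1,\dots,g_m)$ at these systems are distinct.

Suppose $K<\infty$. A change of state coordinates does not change $w_\Sigma$, so we may take $F$ in real Jordan form. Then $F$ is supported on four fixed diagonals. Let $\alpha$ list their $d_1\le4n$ entries. Let $\beta$ list the $d_2\asymp n^2$ entries of $A_1,\dots,A_{n_p}$ and of all $B_i$ and $C_i$.

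Multiply $g_j$ by $(\det\mathbf F)^{2(K+1)}$ for each system $\Sigma'$ selected for $\psi_j$. This preserves its sign on $\mathcal E_n$. By Lemma IV.3, the result is a polynomial of degree at most $2(K+1)n^2\varepsilon^{-2}$ in $\alpha$ and at most $K+2$ in $\beta$. Lemma IV.4 gives the claim, since $n\log n\le n^2$.

For $K=\infty$, multiply by the factors $\det(\mathbf F-\mathbf A)^2$ instead. The total degree is at most $2n^2\varepsilon^{-2}+2$, and Lemma IV.4 applies again. ∎

**Step 2: Proof of Theorem V.1.** Fix $2N$ experiments and let $\zeta=1/(NK_\ell)$. Consider $J$ systems whose output vectors are $\zeta$-separated in the maximum norm. Apply Lemma VI.1 with $K=\infty$ and $\varepsilon=\zeta/8$, pairing each feature vector with every multiple of $\zeta/2$ in $[-1,1]$. This gives $\log J\lesssim n^2\log(nNK_\ell)$. A maximal such family yields a $1/N$-cover of the loss vectors.

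We now use [15, Theorem 6]. Let $N\ge16$, and suppose a class of $[0,1]$-valued functions has, on any $2N$ points, a $1/N$-cover in the maximum norm of size at most $J$. Then, with probability at least $1-\delta$, the mean of each function exceeds its empirical mean by at most
$$\sqrt{\frac{18\,\hat v\log(10J/\delta)}N}+\frac{15\log(10J/\delta)}{N-1},$$
where $\hat v$ is its sample variance. Since $\hat v\le2\mathcal L_N^S(\Sigma)$, the theorem follows. For $N<16$ it is trivial. ∎

**Step 3: Local entropy.** In this step and the next, assume $N\ge n^4$. Fix $N$ experiments with feature vectors $\varphi_j$, and put
$$\Gamma=\Gamma_K(1/N),\qquad v_\Sigma^K=N^{-1/2}\big(\langle w_\Sigma^K,\varphi_j\rangle\big)_{j\le N}.$$
Let $\sigma$ be uniform on $\{\pm1\}^N$.

**Lemma VI.2.** Let $P$ be an orthogonal projection in $\mathbb R^N$, and let $1/N\le\zeta\le s$. If $J$ vectors $Pv_\Sigma^K$ are $\zeta$-separated and lie in a Euclidean ball of radius $s$, then
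$$\log J\lesssim\Gamma+n^2\log(2s/\zeta).$$

*Proof.* We may assume $J\ge2$, so that $\zeta\le2$. Let $x_0$ be the center of the ball, and let $x,x'$ be two of the vectors. The Paley–Zygmund inequality gives $|\langle\sigma,x-x'\rangle|\ge\zeta/2$ with probability at least $3/16$. By Chebyshev's inequality, $|\langle\sigma,x-x_0\rangle|>6s$ has probability at most $1/36$, and likewise for $x'$.

Hence, with probability greater than $1/8$, the numbers $\langle\sigma,x-x_0\rangle$ and $\langle\sigma,x'-x_0\rangle$ lie in $[-6s,6s]$ and differ by at least $\zeta/2$. By a union bound, there is a list of $\lceil16\log J\rceil$ sign vectors containing such a $\sigma$ for every pair.

For each listed $\sigma$, take the thresholds $\langle\sigma,x_0\rangle+l\zeta/4$ with $l\in\mathbb Z$ and $|l|\le24s/\zeta$. Every pair is then separated by some threshold with margin $\zeta/8$. Moreover,
$$\langle\sigma,Pv_\Sigma^K\rangle=\sqrt N\,\langle w_\Sigma^K,\psi\rangle,\qquad \psi=\frac1N\sum_j(P\sigma)_j\varphi_j,\qquad\|\psi\|\le1 .$$
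Apply Lemma VI.1 with $\varepsilon=\zeta/(16\sqrt N)$ and $m\lesssim(s/\zeta)\log J$. For $z=n^{-2}\log J$ we obtain
$$z\lesssim\log(2+z)+\log(2s/\zeta)+\Gamma/n^2 .$$
Absorbing the first term on the right proves the lemma. ∎

**Step 4: Local Rademacher complexity.** Put $\eta=n^2/\sqrt N$, and choose $K$ so that $\|\varphi-\varphi^K\|\le\eta$ for all experiments. The choice $K=\infty$ is allowed. For $\Sigma\in\mathcal E_n$ write $v=v_\Sigma^\infty-v_{\Sigma_\star}^\infty$. We claim that, for all $s\ge0$,
$$\mathbb E_\sigma\sup_{\Sigma:\,|v|\le s}|\langle\sigma,v\rangle|\lesssim s\sqrt\Gamma+\Gamma/\sqrt N. \tag{3}$$

The operator $Z:w\mapsto N^{-1/2}(\langle w,\varphi_j-\varphi_j^K\rangle)_j$ has Hilbert–Schmidt norm at most $\eta$. Let $\Pi$ project onto its $n^2$ leading left singular vectors, and put $P=\mathrm{Id}-\Pi$. Then $\|PZ\|\le\eta/n$. We decompose
$$v=\Pi v+P(v_\Sigma^K-v_{\Sigma_\star}^K)+PZ(w_\Sigma-w_{\Sigma_\star}).$$

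The first term contributes at most $s\,\mathbb E|\Pi\sigma|\le sn$ to (3). The third contributes at most $2\,\mathbb E\|Z^*P\sigma\|\le2\eta$.

The second term has norm at most $s'=s+2\eta/n$. By Lemma VI.2 and Dudley's chaining bound, stopped at scale $1/N$, its contribution is at most a constant times
$$N^{-1/2}+\int_0^{s'}\sqrt{\Gamma+n^2\log(2s'/\zeta)}\,d\zeta\lesssim N^{-1/2}+s'\sqrt\Gamma .$$
Since $n^2\lesssim\Gamma$, these three estimates prove (3).

We now pass from the empirical norm to $\|\cdot\|_{\mathcal D}$. Let $h$ range over the differences $f_\Sigma-f_{\Sigma_\star}$ with $\|h\|_{\mathcal D}\le s$, and put
$$\rho(s)=\mathbb E\sup_h\Big|\frac1N\sum_j\sigma_jh(u_j,p_j)\Big|,\qquad \hat s^2=\sup_h\frac1N\sum_jh(u_j,p_j)^2 .$$
Inequality (3) gives $\rho(s)\lesssim\mathbb E\hat s\,\sqrt{\Gamma/N}+\Gamma/N$. As $|h|\le2$, symmetrization and contraction give $\mathbb E\hat s^2\le s^2+16\rho(s)$. Solving for $\rho(s)$, we find
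$$\rho(s)\lesssim s\sqrt{\Gamma/N}+\Gamma/N. \tag{4}$$

**Step 5: The upper bounds in Theorem V.2.** Let $g_\Sigma=(f_\Sigma-y)^2-(f_{\Sigma_\star}-y)^2$. Then
$$|g_\Sigma|\le4,\qquad \mathbb Eg_\Sigma=\|f_\Sigma-f_{\Sigma_\star}\|_{\mathcal D}^2,\qquad \mathbb Eg_\Sigma^2\le16\,\mathbb Eg_\Sigma .$$
For a least squares estimator, the empirical mean of $g_{\hat\Sigma}$ is at most $1/N$.

As in [1], symmetrization, contraction and $\mathbb E\|\sum_j\sigma_j\varphi_j\|\le\sqrt N$ show that its expected error is $\lesssim N^{-1/2}$ for every $N$. This settles the case $N<n^4$.

For $N\ge n^4$ we use the following case of [16, Theorem 3.3]. Suppose a class of functions satisfies $|g|\le4$ and $\operatorname{Var}g\le16\,\mathbb Eg$. Suppose also that, for all $s>0$, the subclass $\{\mathbb Eg\le s^2\}$ has expected Rademacher complexity at most $as+a^2$. Then, with probability at least $1-e^{-x}$, every $\mathbb Eg$ is at most twice its empirical mean plus an absolute constant times $a^2+x/N$.

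By (4) and contraction, this applies with $a^2\asymp\Gamma/N$. Integrating over $x$ gives
$$\mathbb E\|f_{\hat\Sigma}-f_{\Sigma_\star}\|_{\mathcal D}^2\lesssim\Gamma_K(1/N)/N .$$

If $\lambda>n_p$, then (2) allows $K\lesssim1+\log(N/n^4)$, which yields the bound $\mathcal R(n,N)$. If $\lambda=n_p$, it allows $K\lesssim T+\log(N/n^4)$. Finally, $K=\infty$ gives the last assertion of the theorem. ∎

## VII. Proof of the lower bound

We take $T=1$. For larger $T$, delay all signals by $T-1$. Only $p_1$ is used, and $B=B_0$ and $C=C_0$ do not depend on $p$.

**Step 1: Reduction to packings.** Suppose that, for some distribution of experiments, there are $J\ge4$ systems in $\mathcal E_n$ whose output functions satisfy $\|f_i\|_{\mathcal D}\le2\varepsilon$ and $\|f_i-f_j\|_{\mathcal D}\ge\varepsilon/2$ for $i\ne j$. Then
$$\mathcal M(n,N)\gtrsim\min\{\varepsilon^2,\ (\log J)/N\}. \tag{5}$$

To see this, multiply each $B$ by $\beta=\min\{1,\sqrt{\log J/(16N\varepsilon^2)}\}$. Under hypothesis $i$, let $y\in\{\pm1\}$ have conditional mean $\beta f_i$. The Kullback–Leibler divergence of the dataset from one with uniformly random labels is at most $4N\beta^2\varepsilon^2\le\frac14\log J$. By Fano's inequality, every test errs with average probability at least $1/4$. Hence $\mathcal M(n,N)\ge\frac14(\beta\varepsilon/4)^2$.

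**Step 2: The cost of the poles.** Let $r=\lfloor n/2\rfloor$, and let $L\ge256$ be an integer. For $s\in\{1,\dots,L\}^r$, take $r$ damped oscillators with total impulse response
$$\frac1n\,e^{-\lambda\tau}\sum_{a=1}^r\cos\big(2\pi(aL+s_a)\tau\big).$$
There is a realization with $A_0+A_0^T=-2\lambda\,\mathrm{Id}$, $A_i=0$ for $i\ge1$, and $|B|^2=|C|^2=r/n$. It satisfies (1) with $Q=\mathrm{Id}$, so it belongs to $\mathcal E_n$ by Lemma IV.2.

Choose $(a,l)$ uniformly from $\{1,\dots,r\}\times\{1,\dots,L\}$, and use the input
$$u(1-\tau)=\frac{e^{\lambda(\tau-1)}}{n_p+1}\cos\big(2\pi(aL+l)\tau\big).$$
The output is $\gamma=e^{-\lambda}/(2n(n_p+1))$ if $s_a=l$, and zero otherwise.

A greedy choice gives at least $L^r/(2^rL^{r/2})\ge L^{r/4}$ vectors $s$ with pairwise Hamming distances at least $r/2$. Thus (5) applies with $\varepsilon=\gamma/\sqrt L$, and
$$\mathcal M(n,N)\gtrsim\min\Big\{\frac1{n^2L},\ \frac{n\log L}N\Big\}. \tag{6}$$

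For $r=1$, scaled sums of these inputs detect any subset of the $L$ frequencies. So $\lfloor\log_2L\rfloor$ experiments are shattered, and the pseudo-dimension of $\mathcal E_2$ is infinite.

**Step 3: The cost of the other parameters.** The following lemma is proved in Appendix C.

**Lemma VII.1.** There is an absolute constant $k_0\ge2$ such that, for every even $r\ge2$ and every $k\ge k_0$, there are $J\ge4$ quadruples $(L_1,\dots,L_4)$ of orthogonal $r\times r$ matrices with these properties. First, $\log J\gtrsim r^2\log k$. Second, for a uniformly random word $(j_1,\dots,j_k)\in\{1,\dots,4\}^k$, the products $W=L_{j_k}\cdots L_{j_1}$ and $W'=L'_{j_k}\cdots L'_{j_1}$ of any two different quadruples satisfy $\mathbb E\|W-W'\|_F^2\ge r$.

We turn each quadruple into a system that outputs any chosen entry of any chosen product.

*The system.* Consider a directed graph with the following vertices:

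- entries $\mathrm{in}_1,\dots,\mathrm{in}_r$ and exits $\mathrm{out}_1,\dots,\mathrm{out}_r$, each carrying the space $\mathbb C$;
- a hub, a relay and four spokes, each carrying the space $\mathbb C^r$.

The state space is the direct sum of these spaces, viewed as a real space of dimension $16r$. Each edge carries a matrix $G$:

| Edge | $G$ |
|---|---|
| $\mathrm{in}_a\to$ hub | $e_a$ |
| hub $\to$ spoke $j$ | $L_j$ |
| spoke $j\to$ relay | $\mathrm{Id}$ |
| relay $\to$ hub | $\mathrm{Id}$ |
| hub $\to\mathrm{out}_b$ | $e_b^T$ |

Put $\Delta=1/(3k+3)$, $\kappa=\pi/\Delta$ and $\mu=\lambda+121\kappa^2$. For each edge $v\to v'$, let $A_1$ have the block $\kappa G$ in position $(v',v)$ and the block $-\kappa G^T$ in position $(v,v')$. The entry edges together form an identity block, and so do the exit edges. There are nine other edges, so $\|A_1\|\le11\kappa$.

Number the vertices $v=1,2,\dots$, and put $\omega_v=2\pi M2^v$, where $M$ is a large integer. Let $A_0$ act on vertex $v$ as multiplication by $-\mu+i\omega_v$. Let $B$ equal $1/(2\sqrt r)$ on every entry and zero elsewhere. The output is $\operatorname{Re}Cx$, where $Cx$ is the sum of the exit coordinates.

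*Membership in $\mathcal E_{16r}$.* Let $Y$ be the Hermitian matrix with $Y_{vv'}=i/(\omega_{v'}-\omega_v)$ for distinct exits $v,v'$, and zeros elsewhere. Put $Q=\mathrm{Id}+Y$. The matrix $Y$ cancels the off-diagonal part of $C^*C$:
$$A_0^*Q+QA_0+C^*C=-2\mu Q+\Pi_{\rm out},$$
where $\Pi_{\rm out}$ projects onto the exits.

As $M\to\infty$ we have $Q\to\mathrm{Id}$. Since $-2\mu+\lambda+121\kappa^2+1<0$ and $(\operatorname{Re}Cx)^2\le|Cx|^2$, the real quadratic form $x^*Qx$ satisfies (1) for large $M$. Also $B^*QB=1/4$, so Lemma IV.2 bounds the norm by $1$.

*The experiments.* Choose $a$, $b$ and the word independently and uniformly. They determine a walk of $3k+2$ edges. It goes from $\mathrm{in}_a$ to the hub, makes $k$ loops through the spokes $j_1,\dots,j_k$ and the relay, and ends at $\mathrm{out}_b$.

Divide $[0,1]$ into $3k+3$ slots of length $\Delta$. In the first slot take $p_1=0$ and $u(t)=e^{-\mu t}\cos(\omega_{\mathrm{in}_a}t)/(n_p+1)$. Assign the other slots, in order, to the edges of the walk. In the slot of $v\to v'$, take $u=0$ and $p_1(t)=\cos((\omega_v-\omega_{v'})t)$.

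*The outputs.* Substituting $x_v=e^{(-\mu+i\omega_v)t}z_v$ gives
$$\dot z_{v'}=p_1(t)\sum_ve^{i(\omega_v-\omega_{v'})t}(A_1)_{v'v}z_v+e^{(\mu-i\omega_{v'})t}B_{v'}u(t).$$
The coefficients are bounded uniformly in $M$, and they converge weakly as $M\to\infty$ by the Riemann–Lebesgue lemma. The solutions are uniformly bounded and equi-Lipschitz. By Arzelà–Ascoli and passage to the limit in the integral equation, they converge uniformly to the solution of the limiting equation.

In the limit, the first slot places the value $\Delta/(4(n_p+1)\sqrt r)$ at $\mathrm{in}_a$ and nothing elsewhere. The number $|2^v-2^{v'}|$ determines the pair $\{v,v'\}$. In the slot of $v\to v'$, the only surviving terms are therefore
$$\dot z_{v'}=\tfrac\kappa2Gz_v,\qquad\dot z_v=-\tfrac\kappa2G^Tz_{v'} .$$
Since $G$ is a partial isometry and $\kappa\Delta/2=\pi/2$, this slot maps $(z_v,0)$ to $((\mathrm{Id}-G^TG)z_v,\,Gz_v)$. Every edge of the walk except the last has $G^TG=\mathrm{Id}$, so the whole state moves along the walk.

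As $e^{i\omega_v}=1$, the output at time $1$ converges to
$$\gamma'\,W_{ba}/\sqrt r,\qquad\text{where }\gamma'=\frac{e^{-\mu}\Delta}{4(n_p+1)}\ge e^{-c_0k^2}.$$
These limiting functions have norm $\gamma'/r$. By Lemma VII.1, their pairwise distances are at least $\gamma'/r$.

There are finitely many systems and experiments, so for large $M$ we may apply (5) with $\varepsilon=\gamma'/r$. For every even $r$ with $2\le r\le n/16$ and every $k\ge k_0$, we obtain
$$\mathcal M(n,N)\gtrsim\min\Big\{\frac{e^{-2c_0k^2}}{r^2},\ \frac{r^2\log k}N\Big\}. \tag{7}$$

**Step 4: Choosing the parameters.** For $N\ge n^{12}$, inequality (6) with $L=\max\{256,\lceil\sqrt N\rceil\}$ gives
$$\mathcal M(n,N)\gtrsim n\log N/N. \tag{8}$$
If $n<32$, this proves the theorem for all but finitely many pairs $(n,N)$. Those pairs are covered by (6) with $L=256$. So let $n\ge32$.

If $N<n^4$, take $k=k_0$ and an admissible $r\asymp N^{1/4}$ in (7). This gives $\mathcal M(n,N)\gtrsim N^{-1/2}$.

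If $N\ge n^4$, put $X=N/n^4$. Take an admissible $r\asymp n$ and
$$k=\max\Big\{k_0,\Big\lfloor\sqrt{(\log X)/(4c_0)}\Big\rfloor\Big\}.$$
Then $e^{-2c_0k^2}\gtrsim X^{-1/2}\gtrsim(\log k)/X$ and $\log k\asymp\log\log(16+X)$. Hence (7) gives
$$\mathcal M(n,N)\gtrsim n^2\log\log(16+X)/N .$$
For $N<n^{12}$ this also dominates $n\log N/N$, up to a constant. For $N\ge n^{12}$ we combine it with (8). The proof of Theorem V.2 is complete. ∎

## VIII. Conclusion

Within a weighted $H_2$ ball, a bound on the order gives fast, horizon-independent learning rates without a compact parametrization. We determined the minimax rate up to constants for every order $n\ge2$ and every sample size.

At the boundary $\lambda=n_p$, our bounds that are uniform in $T$ still differ by a logarithmic factor. The results are also purely statistical, and we do not address the cost of computing a least squares estimator.

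## Appendix A: Proof of Lemma IV.3

By (1), $F$ and $F'$ are Hurwitz. Hence $\mathbf F$ is invertible and $\int_0^\infty e^{Ft}\otimes e^{F't}\,dt=\mathbf F^{-1}$. Write the product of two scalar kernels as a Kronecker product. Integrating over $t_0,\dots,t_k$ and summing over the indices gives the first formula.

Next, let a bar denote the block diagonal matrix formed from the two systems, and consider
$$\mathcal T(X)=\int_0^\infty e^{\bar F^Tt}\Big(\sum_{i\ge1}\bar A_i^TX\bar A_i\Big)e^{\bar Ft}\,dt .$$
This map preserves the semidefinite order. By (1), $\sum_{i\ge1}\bar A_i^T\bar Q\bar A_i\prec-\bar F^T\bar Q-\bar Q\bar F$, so $\mathcal T(\bar Q)\preceq\vartheta\bar Q$ for some $\vartheta<1$. Therefore $\mathcal T^k(X)\to0$ for every symmetric $X$.

On the off-diagonal block, $\mathcal T$ is represented by $(\mathbf A\mathbf F^{-1})^T$. Thus $\mathbf F^{-1}\mathbf A$ has spectral radius less than one. Summing the Neumann series proves the remaining assertions. ∎

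## Appendix B: Proof of Lemma IV.4

Warren's theorem [9] concerns $m'\ge d$ polynomials of degree at most $D$ on $\mathbb R^d$. It states that the set where none of them vanishes has at most $(4eDm'/d)^d$ connected components.

Choose one point for each realized sign vector. After rescaling $\beta$, all these points satisfy $|\beta|<1$. Let $\mathsf T$ be the Chebyshev polynomial of degree $D_1$. Substitute $\beta_i=\mathsf T(z_i)$ in the given polynomials, and append $d$ copies of $1-\sum_i\mathsf T(z_i)^2$. This gives $m+d$ polynomials in $(\alpha,z)$, each of degree at most $D_1(D_2+1)$.

The set $\{|\mathsf T|<1\}$ consists of $D_1$ disjoint open intervals, each mapped onto $(-1,1)$. Every chosen point therefore has $D_1^{d_2}$ preimages. These lie in different components, because no $z_i$ can leave its interval while the appended polynomial stays positive. Preimages of different chosen points have different sign vectors, so they also lie in different components.

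Dividing Warren's bound by $D_1^{d_2}$ proves the lemma. ∎

## Appendix C: Proof of Lemma VII.1

Put $\nu=r/2$. There is an absolute constant $c_1>0$ such that, for every $\nu$, some unitary $\nu\times\nu$ matrices $V_1,V_2$ satisfy
$$\sum_{i=1}^2\|V_iXV_i^*-X\|_F^2\ge c_1\|X\|_F^2\qquad\text{whenever }\operatorname{tr}X=0. \tag{9}$$
Indeed, for independent Haar unitaries, Hastings [13] shows that the norm of $X\mapsto\frac14\sum_i(V_iXV_i^*+V_i^*XV_i)$ on traceless matrices tends to $\sqrt3/2$ in probability as $\nu\to\infty$. This gives (9) for large $\nu$. In the finitely many remaining dimensions, any irreducible pair will do.

*A packing of unitaries.* Let $0<\zeta\le1$. Take a random real symmetric matrix $H$ whose $D=\nu(\nu+1)/2$ free entries are independent and uniform on $[-c_2/\sqrt\nu,\,c_2/\sqrt\nu]$. For a small absolute $c_2$, the standard norm bound for random matrices gives $\|H\|\le1$ with probability at least $1/2$.

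Comparing volumes in $\mathbb R^D$, any Frobenius ball of radius $\zeta\sqrt\nu$ has probability at most $(c_3\zeta)^D$. Hence there are $J\ge\frac12(c_3\zeta)^{-D}$ symmetric contractions $H$ that are $\zeta\sqrt\nu$-separated. The unitaries $U=H+i(\mathrm{Id}-H^2)^{1/2}$ have real part $H$, so they are separated as well.

*Separation of the words.* To each $U$ assign the quadruple $(L_1,\dots,L_4)=(\mathrm{Id},U,V_1,V_2)$. For two of these, put $\Psi(X)=\frac14\sum_jL_jXL_j'^*$. The four summands have the same Frobenius norm as $X$, and the first equals $X$. The variance identity and (9) give
$$16\big(\|X\|_F^2-\|\Psi(X)\|_F^2\big)\ge\|UX-XU'\|_F^2+c_1\|X_0\|_F^2,$$
where $X_0$ is the traceless part of $X$.

Let $\|X\|_F=1$. If $\|X_0\|_F\ge\zeta/4$, the right side is at least $c_1\zeta^2/16$. Otherwise,
$$\|UX-XU'\|_F\ge\zeta\sqrt{1-\|X_0\|_F^2}-2\|X_0\|_F\ge\zeta/4 .$$
In both cases $\|\Psi(X)\|_F\le e^{-c_4\zeta^2}$, with an absolute constant $c_4>0$.

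Choose $\zeta=(c_4k)^{-1/2}$. Since $\mathbb E\,WW'^*=\Psi^k(\mathrm{Id})$, we get $|\mathbb E\operatorname{tr}WW'^*|\le\nu/e$, and hence $\mathbb E\|W-W'\|_F^2\ge\nu$. For a large absolute $k_0$ and all $k\ge k_0$, we have $\zeta\le1$, $J\ge4$ and $\log J\gtrsim\nu^2\log k$.

Finally, regard the unitaries as real orthogonal matrices of size $r$. This doubles all squared Frobenius norms and proves the lemma. ∎
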